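# Surfing the Blogosphere Revisited: A Short Proof of Convergence to an Optimal Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ioannidis and Massoulié proved that a websurfing mechanism driven by one approval per day attains the optimal expected rating in the limit, with probability one. We give a self-contained proof of their theorem that takes about a page. It consists of one inequality and two telescoping sums, and uses no differential equation, martingale convergence theorem or compactness argument.

The same estimates cover constant gains and surfer communities. A small modification shows that the rating function need not be summable, so the mechanism can also minimize the expected length of a search.

## 1. INTRODUCTION

A websurfer can often recognize interesting content more easily than she can describe it. Ioannidis and Massoulié [1] designed a recommendation mechanism around this fact. It shows the surfer random websites until she approves one, and then shifts probability towards the approved site. Their main result [1, Theorem 1] is that the expected rating of the resulting strategy converges almost surely to the best possible value.

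The proof in [1] passes through ten lemmas and a general theorem of stochastic approximation. This raises a question: *how little is needed to see that the mechanism converges?*

Our first contribution is a proof that rests on the tangent inequality for powers,

$$u^n-v^n\le n\,u^{n-1}(u-v),\qquad u,v\ge 0,\quad n=1,2,\dots, \tag{1}$$

where $0^0=1$. Applied to the probability that a visit fails, (1) shows that the feedback points, on average, towards better strategies. Applied with $n=2$ to the optimality gap, it bounds the squared gap by the tail of a convergent series. The other tools are the monotone convergence theorem and the fact that projecting onto a convex set does not increase the distance to any of its points.

Our second contribution is to remove the assumption that the rating function is summable.

Section 2 compares the argument with earlier ones, and Section 3 recalls the model. The results are stated in Section 4 and proved in Section 5. Section 6 treats non-summable ratings, and Section 7 concludes.

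## 2. RELATED WORK

The analysis in [1] first proves that the objective is concave and continuously differentiable, and that the feedback estimates its gradient without bias. It then describes the projection through Michelot's algorithm [3], studies a projected ODE through the KKT conditions, and applies a theorem of Kushner and Yin [2]. We keep two ideas from [1]: expanding the rating in its increments, and cancelling the sampling probability against the weight in the feedback. Together with (1), they replace the separate lemmas on concavity, differentiability and unbiasedness by one calculation. The rest of that analysis is not needed.

The mechanism is a projected stochastic gradient method, so the ODE can also be avoided by the classical approach of Ermol'ev [4]. One derives a recursion for the squared distance to an optimum, applies the almost-supermartingale theorem of Robbins and Siegmund [5], and identifies the limit by compactness. Our Lemma 2 is the standard summed form of that recursion (see, *e.g.*, [6]). We dispense with the two later steps. The recent results of Li and Milzarek [10] and of Ou, Paudice and Wang [11] give greater generality and almost sure rates, respectively, and also use martingale arguments.

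Closest to our approach is a lemma of Alber, Iusem and Solodov [7, Proposition 2]. It states that if non-negative sequences satisfy $\sum\gamma_k=\infty$, $\sum\gamma_kh_k<\infty$ and $|h_{k+1}-h_k|\le C\gamma_k$, then $h_k\to0$. Mairal [8, Lemmas A.5 and A.6] reproves it and deduces almost sure convergence by exchanging a sum and an expectation. El Bakkali El Kadi and Saadi [9, Lemma 7] give a further simplified proof. We follow this martingale-free strategy, but replace the lemma by a one-line estimate of $h_k^2-h_{k+1}^2$. This estimate remains useful when the increments have no deterministic bound $C\gamma_k$ (Section 6).

Passing to a higher power is itself a known device in continuous time, in connection with Barbălat's lemma; see Tao [12] and Farkas and Wegner [13, Lemma 6]. The latter also prove a continuous analogue of our tail bound (11) [13, Theorem 8]. We therefore claim no novelty for these individual devices. What we contribute is the reduction of the whole theorem to them, and the extension in Section 6.

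## 3. SYSTEM DESCRIPTION

The model and the mechanism are those of [1].

### 3.1 Websites, Topics and Daily Searches

There are $N$ websites and $M$ topics. At each visit, independently, site $w$ covers topic $f$ with probability $p_{w,f}$. Each topic has $p_{w,f}>0$ for some $w$. For a fixed $0<\epsilon\le 1/N$, a *surfing strategy* is a point of

$$D_\epsilon=\Big\{\vec x\in\mathbb R^N:\ \sum_w x_w=1,\ \ x_w\ge\epsilon\text{ for all }w\Big\}.$$

Each day the surfer draws a fresh topic $f$ with probability $d_f$. She then visits sites sampled independently from $\vec x$ until one covers $f$. Let $Y$ be the number of visits and $W$ the last site visited. A single visit fails with probability

$$u_f(\vec x)=1-\sum_w p_{w,f}x_w\in[0,1).$$

Hence $Y$ is almost surely finite, and

$$\mathbf P_{\vec x}(Y>n)=\sum_f d_f\,u_f(\vec x)^n,\qquad \mathbf P_{\vec x}(Y=n,\,W=w)=\sum_f d_f\,u_f(\vec x)^{n-1}x_w\,p_{w,f}. \tag{2}$$

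### 3.2 Rating a Strategy

A search of length $n$ receives the rating $R(n)$.

**Assumption 1.** *$R$ is non-increasing and $L=\sum_{n\ge1}|R(n)|$ is finite.*

The objective and its optimal value are

$$F(\vec x)=\mathbb E_{\vec x}[R(Y)],\qquad F^*=\sup_{\vec x\in D_\epsilon}F(\vec x).$$

We write $a_n=R(n)-R(n+1)\ge0$ and $G=L/\epsilon$.

### 3.3 The Update Rule

Let $\vec e_w$ be the $w$-th unit vector. The feedback from a search, and its mean, are

$$\vec g=\frac{Y a_Y}{x_W}\,\vec e_W,\qquad \vec m(\vec x)=\mathbb E_{\vec x}[\vec g\,].$$

Starting from $\vec x(1)\in D_\epsilon$, and given deterministic gains $\gamma_k>0$, the mechanism sets

$$\vec x(k+1)=\Pi\big(\vec x(k)+\gamma_k\,\vec g(k)\big). \tag{3}$$

Here $\vec g(k)$ is the feedback on day $k$. Given the past, that day's search has law (2) with $\vec x=\vec x(k)$. The map $\Pi$ is the projection onto $D_\epsilon$ in the Euclidean norm $\|\cdot\|$, and it satisfies

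$$\|\Pi(\vec z)-\vec y\|\le\|\vec z-\vec y\|\qquad\text{for all }\vec z\in\mathbb R^N,\ \vec y\in D_\epsilon. \tag{4}$$

Indeed, $\Pi(\vec z)$ is the point nearest to $\vec z$ on the segment from $\Pi(\vec z)$ to $\vec y$. Thus $(\vec z-\Pi(\vec z))\cdot(\Pi(\vec z)-\vec y)\ge0$, and expanding $\|\vec z-\vec y\|^2$ gives (4).

## 4. MAIN RESULTS

### 4.1 Convergence for a Single Surfer

**Theorem 1 (Decreasing gains).** *Suppose that Assumption 1 holds, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. Then, under (3), $F(\vec x(k))\to F^*$ with probability one.*

The case $\gamma_k=1/k$ is Theorem 1 of [1]. As there, the optimum need not be unique and may lie on the boundary of $D_\epsilon$.

**Theorem 2 (Constant gains).** *Suppose that Assumption 1 holds and $\gamma_k=\gamma$ for all $k$. Put $\vec x(0)=\vec x(1)$ and*

$$A_{\gamma,T}=F^*-\frac1T\int_0^TF\big(\vec x(\lfloor t/\gamma\rfloor)\big)\,dt\ \ge 0.$$

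*Then, for all $T>0$,*

$$\mathbb E[A_{\gamma,T}]\le\frac{1+\gamma R(1)}{T}+\frac{G^2\gamma}{2}. \tag{5}$$

*In particular, $\lim_{\gamma\to0}\limsup_{T\to\infty}\mathbf P(A_{\gamma,T}>\delta)=0$ for every $\delta>0$.*

The last assertion is Theorem 2 of [1], in the sense in which it is proved in Section 5.4 there. We write $\limsup$ because we make no claim about convergence for fixed $\gamma$. The bound (5) adds an explicit error at every horizon.

### 4.2 Surfer Communities

Suppose that the surfers in a finite set $C$ share one strategy. Let $F_C$ be the average of their objectives, and $\vec g_C$ the average of their feedback vectors.

**Corollary 1.** *If (3) is run with $\vec g_C$, then Theorems 1 and 2 hold for $F_C$.*

This is the convergence assertion of [1, Theorem 3]. We do not revisit the results of [1] on community diameters or steady-state variance.

## 5. ANALYSIS

### 5.1 The Feedback Inequality

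**Lemma 1.** *Under Assumption 1, $\|\vec g\|\le G$, and*

$$F(\vec y)-F(\vec x)\le\vec m(\vec x)\cdot(\vec y-\vec x)\qquad\text{for all }\vec x,\vec y\in D_\epsilon. \tag{6}$$

**Proof.** Since $R$ decreases to zero, $0\le na_n\le nR(n)\le R(1)+\dots+R(n)\le L$. As $x_W\ge\epsilon$, this gives $\|\vec g\|\le G$.

Put $u_f=u_f(\vec x)$ and $v_f=u_f(\vec y)$, so that $u_f-v_f=\sum_wp_{w,f}(y_w-x_w)$. We have $R(Y)=R(1)-\sum_{n\ge1}a_n\mathbb 1_{Y>n}$. Therefore

$$\begin{aligned}
F(\vec y)-F(\vec x)&\overset{(2)}{=}\sum_{f,n}d_f\,a_n\,(u_f^n-v_f^n)\\
&\overset{(1)}{\le}\sum_{f,n,w}d_f\,na_n\,u_f^{n-1}p_{w,f}\,(y_w-x_w)\\
&\overset{(2)}{=}\mathbb E_{\vec x}\Big[\frac{Ya_Y}{x_W}(y_W-x_W)\Big]=\vec m(\vec x)\cdot(\vec y-\vec x).
\end{aligned}$$

All the series converge absolutely, because $na_n\le L$ and $u_f,v_f<1$. □

### 5.2 Summing the Gaps

Let $h_k=F^*-F(\vec x(k))\ge0$ be the optimality gap on day $k$.

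**Lemma 2.** *Under Assumption 1, for every $K$,*

$$\sum_{k=1}^K\gamma_k\,\mathbb E[h_k]\le1+\frac{G^2}{2}\sum_{k=1}^K\gamma_k^2. \tag{7}$$

**Proof.** Fix $\vec y\in D_\epsilon$. By (3) and (4),

$$\|\vec x(k+1)-\vec y\|^2\le\|\vec x(k)-\vec y\|^2-2\gamma_k\,\vec g(k)\cdot(\vec y-\vec x(k))+\gamma_k^2\|\vec g(k)\|^2.$$

Given the past, $\vec g(k)$ has mean $\vec m(\vec x(k))$. Taking expectations and using Lemma 1,

$$2\gamma_k\,\mathbb E\big[F(\vec y)-F(\vec x(k))\big]\le\mathbb E\|\vec x(k)-\vec y\|^2-\mathbb E\|\vec x(k+1)-\vec y\|^2+G^2\gamma_k^2. \tag{8}$$

Sum over $k\le K$. The distance terms telescope to at most $2$, the squared diameter of the probability simplex. Taking the supremum over $\vec y$ gives (7). □

### 5.3 Proof of Theorem 1

By (7) and monotone convergence, $\sum_k\gamma_kh_k$ has finite mean, so it is almost surely finite. Fix an outcome for which it is finite. Since $\sum_k\gamma_k=\infty$, we have $\liminf_k h_k=0$.

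Inequality (6) holds for every pair of strategies, so it applies to $\vec x(k)$ and $\vec x(k+1)$. Moreover, $\|\vec m\|\le G$ by Lemma 1, and $\|\vec x(k+1)-\vec x(k)\|\le\gamma_k\|\vec g(k)\|$ by (4). Hence

$$h_k-h_{k+1}\le\vec m(\vec x(k))\cdot\big(\vec x(k+1)-\vec x(k)\big)\le G\gamma_k\|\vec g(k)\|\le G^2\gamma_k. \tag{9}$$

By (1) with $n=2$,

$$h_k^2-h_{k+1}^2\le2h_k(h_k-h_{k+1})\le2G^2\gamma_kh_k. \tag{10}$$

Sum (10) from $k$ to $\ell-1$, and let $\ell\to\infty$ along indices for which $h_\ell\to0$. This gives

$$h_k^2\le2G^2\sum_{j\ge k}\gamma_jh_j. \tag{11}$$

The right side is the tail of a convergent series, so $h_k\to0$. □

### 5.4 Proof of Theorem 2

Let $K=\lfloor T/\gamma\rfloor$. Then $TA_{\gamma,T}\le\gamma h_0+\sum_{k=1}^K\gamma h_k$. Since $0\le F\le R(1)$, we have $h_0\le R(1)$. Lemma 2 and $K\gamma^2\le T\gamma$ now give (5). By Markov's inequality,

$$\limsup_{T\to\infty}\mathbf P(A_{\gamma,T}>\delta)\le \frac{G^2\gamma}{2\delta},$$

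which tends to zero with $\gamma$. □

### 5.5 Proof of Corollary 1

Both conclusions of Lemma 1 are preserved by averaging over the surfers, as is the bound $0\le F\le R(1)$. Sections 5.2–5.4 use no other property of the objective or the feedback. □

## 6. NON-SUMMABLE RATINGS

Assumption 1 excludes some natural ratings. One is $R(n)=1/n$. Another is $R(n)=-n$, for which maximizing $F$ means minimizing the expected number of visits. In the second case the feedback is in general unbounded, but the proof needs little change.

**Theorem 3.** *Theorem 1 remains true if Assumption 1 is replaced by the weaker condition that $R$ is non-increasing and $|R(n)|$ is bounded by a polynomial in $n$.*

**Proof.** Let $\theta=1-\epsilon\min_f\max_wp_{w,f}<1$. Then $u_f\le\theta$ throughout $D_\epsilon$. Hence $F$ is bounded, and the series in the proof of Lemma 1 still converge absolutely, so (6) holds. Since $\mathbf P_{\vec x}(Y=n)\le\theta^{n-1}$, we may redefine $G$ by

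$$\mathbb E_{\vec x}\|\vec g\|^2\le G^2:=\epsilon^{-2}\sum_{n\ge1}(na_n)^2\theta^{n-1}<\infty.$$

This moment bound suffices for (8), and hence for (7). As before, $\liminf_k h_k=0$ almost surely.

We also have $\|\vec m(\vec x)\|\le\mathbb E_{\vec x}\|\vec g\|\le G$. Omitting the last inequality in (9), we obtain in place of (10)

$$h_k^2-h_{k+1}^2\le Z_k:=2G\gamma_kh_k\|\vec g(k)\|.$$

Conditioning on the past gives $\mathbb E[Z_k]\le2G^2\gamma_k\mathbb E[h_k]$, which is summable by (7). Thus $\sum_kZ_k<\infty$ almost surely. Telescoping as in (11) yields $h_k^2\le\sum_{j\ge k}Z_j\to0$. □

## 7. CONCLUSIONS

The convergence theorem of Ioannidis and Massoulié follows from two uses of the feedback inequality (6). Comparing the current strategy with a fixed one shows that the weighted gaps have a finite sum. Comparing it with the next day's strategy bounds the squared gap by the tail of that sum. Neither step requires the limiting dynamics, the form of the projection, or any description of the optimal strategies.
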